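# LINEAR CONVERGENCE OF COHERENT REDUCED-GRADIENT PROJECTION ALGORITHMS FOR COMPOSITE VARIATIONAL INEQUALITIES OVER A POLYHEDRAL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality over a polyhedral set with mapping $E^TG(Ex)+q$, where $G$ is $\rho$-Lipschitz and $\sigma$-strongly monotone. When $G$ is a gradient, Luo and Tseng proved a local error bound and deduced that their reduced-gradient projection algorithms converge linearly. Here $G$ need not be a gradient. We show that their residual bounds the error in $Ex$ at every primal–dual pair, with a constant independent of $q$ and of the right-hand sides. Their local bound follows, without its level-set restriction. We then prove linear convergence for algorithms that satisfy a coherence condition, among them the unscaled algorithm of Bertsekas and projection in an arbitrary norm. If $\tau$ measures how far the steps are from Euclidean ones, a constant stepsize of order $(\tau^2(1+\ln\tau))^{-\chi}$ suffices, where $\chi=\pi/(2\arcsin(\sigma/\rho))$. For $\sigma<\rho$, this exponent is the best possible over the coherent class. Without coherence, a reduced-gradient projection algorithm can fail for arbitrarily small stepsizes.

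**Key words.** error bound, variational inequality, linear convergence, reduced-gradient projection algorithms, asymmetric traffic assignment

**AMS subject classifications.** 90C33, 65K15

## 1. Introduction

We study the problem of finding an $x^*\in\mathcal X$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathcal X,\tag{1.1}$$

where

$$\mathcal X=\mathcal C\cap\{x\in\Re^n\mid Bx=c\},\qquad \mathcal C=\{x\mid Ax\ge b\},\qquad F(x)=E^TG(Ex)+q.\tag{1.2}$$

The matrices $A$, $B$, $E$ are arbitrary. The mapping $G:\Re^m\to\Re^m$ satisfies, for some $\rho\ge\sigma>0$ and all $y,y'$,

$$\|G(y)-G(y')\|\le\rho\|y-y'\|,\qquad \langle G(y)-G(y'),y-y'\rangle\ge\sigma\|y-y'\|^2.\tag{1.3}$$

The solution set $\mathcal X^*$ is assumed nonempty, and $\phi(x)$ denotes the distance from $x$ to it. If $G=\nabla g$, then (1.1) amounts to minimizing $g(Ex)+\langle q,x\rangle$ over $\mathcal X$. In traffic assignment, $x$ is the vector of path flows and $G$ gives the link costs. When links interact asymmetrically, $G$ is not a gradient and there is no such cost function.

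For $G=\nabla g$, Luo and Tseng [LuT93] introduced the residual

$$R(x,p)=\|x-[x-F(x)+B^Tp]^+_{\mathcal C}\|+\|Bx-c\|,\tag{1.4}$$

where $[\cdot]^+_{\mathcal C}$ is the projection onto $\mathcal C$. Their Theorem 3.2 bounds $\phi(x)$ by a multiple of $R(x,p)$ when $x\in\mathcal C$, the residual is small, and the cost is below a fixed level. Their Theorem 5.3 deduces linear convergence for a class of *reduced-gradient projection* (RGP) algorithms.

The motivating member of that class is an algorithm of Bertsekas [Ber80], which became a standard method for traffic assignment [JTPR94]. On the unit simplex, it picks an index $j$ minimizing $F_j(x)$ and sets

$$x'_k=[x_k-\alpha(F_k(x)-F_j(x))]_+\quad(k\ne j),\qquad x'_j=1-\sum_{k\ne j}x'_k.\tag{1.5}$$

Luo and Tseng remarked that their error bound extends to (1.1), but left open whether it is of use for algorithms there [LuT93, §6].

The error bound has since been developed in several ways. For minimization, Wang and Lin [WaL14] made it global on feasible level sets, and general frameworks appear in [ZhS17], [DrL18] and [LiL26]. Zhang and Luo [ZhL20, Thm. 4.1] proved a global bound, with a constant independent of the right-hand sides, for a smooth strongly convex cost and an $x$ that exactly minimizes the Lagrangian. Related Lipschitz estimates for convex quadratic programs are in [KlT95].

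For nonsymmetric $G$, linear convergence is known for the projection method [BeG82] and for related methods that work in a fixed Euclidean metric [Tse95]. Iteration (1.5) is not of this kind, because its metric changes with $j$. We know of no earlier proof that it converges linearly for a general $G$ satisfying (1.3).

Three neighboring lines of work should be credited.

- For continuous-time dynamics in monotone games, the gain available from switching strategies is a Lyapunov function [HoS09], [Zus18]. Lemma 5.2 below is a discrete substitute for this fact.
- Laude and Patrinos [LaP23] analyze an implicit non-Euclidean method, with a smooth strictly convex kernel, by measuring progress in the dual space.
- The Frank–Wolfe method with vanishing stepsizes converges for monotone problems [Hou26], and rates on polytopes are given in [Har26]. A dimension-free power law for it, with an exponent depending on $\rho/\sigma$, is reported in [FWD26, §1.6] from a companion paper that we have not seen. That work may overlap with Lemma 2.4, for which we claim no priority.

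This paper has two aims. The first is to strengthen the error bound. We prove that $R(x,p)$ bounds the error in $Ex$ for *all* $(x,p)$, with a constant depending only on $A,B,E,\rho,\sigma$ (Theorem 3.1). Theorem 3.2 of [LuT93] is a consequence.

The second and main aim is to remove the cost function from the convergence theorem. Put

$$\omega=\arcsin(\sigma/\rho),\qquad \chi=\frac{\pi}{2\omega}\ge1.\tag{1.6}$$

We identify a condition, *coherence*, that holds for (1.5) and for projection in any norm, smooth or not. A coherent algorithm with distortion $\tau$ converges linearly when its stepsize is constant and below a multiple of $(\tau^2(1+\ln\tau))^{-\chi}$ (Theorem 5.3). The multiple does not depend on $q$, $b$, $c$ or the starting point. For (1.5), $\tau^2=n$. The same theorem covers every RGP algorithm, with small stepsizes, when $G$ is close enough to a gradient. We also show that coherence cannot simply be dropped and that, for $\sigma<\rho$, the exponent $\chi$ is optimal over the coherent class.

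Section 2 collects the tools and §3 proves the error bound. Section 4 describes the algorithms and §5 proves their convergence. Section 6 contains the negative results, and §7 lists what remains open.

We write $N_{\mathcal X}(x)$ for the normal cone to $\mathcal X$ at $x$, $[\cdot]_+$ for the componentwise positive part, and $A_I$ for the rows of $A$ indexed by $I$. Linear convergence means R-linear convergence. For functions on $\Re$, the symbols $(\cdot,\cdot)$, $\|\cdot\|_2$ and $*$ denote the $L^2$ inner product, its norm, and convolution.

## 2. Technical preliminaries

We begin with a standard invariance property.

**LEMMA 2.1.** *There are vectors $y^*$ and $d^*$ such that $Ex^*=y^*$ and $F(x^*)=d^*$ for all $x^*\in\mathcal X^*$. The function $\Delta(x)=\langle d^*,x-x^*\rangle$ is independent of the choice of $x^*\in\mathcal X^*$ and is nonnegative on $\mathcal X$.*

*Proof.* Test (1.1) for each of two solutions at the other and add. By (1.3), the two solutions have the same image under $E$, hence under $F$. The same two inequalities then show that $\langle d^*,\cdot\rangle$ agrees at them. Nonnegativity is (1.1). □

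The next lemma is Hoffman's theorem [Hof52].

**LEMMA 2.2.** *For matrices $M$ and $D$ with the same number of columns, there is a $\theta$ with the following property. If the system $M\bar w=e$, $D\bar w\ge e'$ is consistent, then for every $w$ it has a solution with*

$$\|\bar w-w\|\le\theta(\|Mw-e\|+\|[e'-Dw]_+\|).$$

We use it partly in a sign-preserving form, familiar from proximity theorems in linear programming (see, e.g., [CGST86]).

**LEMMA 2.3.** *For such $M$ and $D$, there is a $\theta$ with the following property. For every $w$ there is a $\bar w$ such that $M\bar w=Mw$, $\|\bar w\|\le\theta\|Mw\|$, and each $(D\bar w)_i$ lies between $0$ and $(Dw)_i$.*

*Proof.* The system $M\bar w=Mw$, $-[-Dw]_+\le D\bar w\le[Dw]_+$ is solved by $w$, and the origin satisfies its inequalities. Apply Lemma 2.2 at the origin. □

The line integral of a gradient depends only on the endpoints of the path. The last lemma replaces this fact for general $G$. Pairing a monotone mapping with a convolution kernel is the multiplier idea of Zames and Falb [ZaF68]. For $0<\psi<\omega$, let

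$$\beta=\frac{2\psi}{\pi}\in(0,1),\qquad K(t)=\frac{t^{\beta-1}e^{-t}}{\Gamma(\beta)}\quad(t>0),\qquad K(t)=0\quad(t\le0).\tag{2.1}$$

On $(0,\infty)$, $K$ is positive, decreasing and convex, and its integral is 1.

**LEMMA 2.4.** *Let $y:\Re\to\Re^m$ be Lipschitz, and constant on $(-\infty,0]$ and on $[T,\infty)$. Let $z(t)=G(y(t))-G(y^*)$. Then, for every $\delta>0$,*

$$|(\dot y,z)|\le\delta\Big(\int_0^T\|z\|^2dt+2\|z(0)\|^2\Big)+\frac{\rho+1/(4\delta)}{\rho\sin(\omega-\psi)}\,(\dot y,K*\dot z).$$

*Proof.* Split the bilinear form $(f_1,K*f_2)$ into its symmetric part $S$ and its antisymmetric part $S'$. The Fourier transform of $K$ is $\hat K(\xi)=(1+i\xi)^{-\beta}$, and $S$ and $S'$ have the multipliers $\operatorname{Re}\hat K$ and $i\operatorname{Im}\hat K$. Since $|\arg\hat K|\le\psi$,

$$|\operatorname{Im}\hat K|\le\tan\psi\,\operatorname{Re}\hat K,\qquad (1+\xi^2)^{-1}\le(1+\xi^2)^{-1/2}\le\operatorname{Re}\hat K/\cos\psi.$$

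Write $|f|_S^2=S(f,f)$. Let $P(t)=e^{-t}$ for $t>0$ and $P(t)=0$ otherwise, so that $\hat P=(1+i\xi)^{-1}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$|S'(f_1,f_2)|\le\tan\psi\,|f_1|_S|f_2|_S,\tag{2.2}$$

$$|(f_1,P*f_2)|\le\min\left\{\frac{|f_1|_S|f_2|_S}{\cos\psi},\ \frac{|f_1|_S\|f_2\|_2}{\sqrt{\cos\psi}}\right\}.\tag{2.3}$$

For $t>0$ we have $K(t)=\int_0^\infty[h-t]_+K''(h)\,dh$. Also, $[h-|t-s|]_+$ is the measure of the set of $a$ for which $s,t\in[a,a+h]$. Hence, by Fubini's theorem,

$$\begin{aligned}S(\dot y,\dot z)&=\frac12\iint K(|t-s|)\langle\dot y(t),\dot z(s)\rangle\,ds\,dt\\&=\frac12\int_0^\infty K''(h)\int\langle y(a+h)-y(a),\,z(a+h)-z(a)\rangle\,da\,dh,\end{aligned}$$

and likewise for $S(\dot y,\dot y)$ and $S(\dot z,\dot z)$. Because $K''\ge0$, (1.3) yields $S(\dot y,\dot z)\ge\sigma|\dot y|_S^2$ and $|\dot z|_S\le\rho|\dot y|_S$. Thus

$$|\dot z-\sigma\dot y|_S^2\le(\rho^2-\sigma^2)|\dot y|_S^2=\rho^2\cos^2\omega\,|\dot y|_S^2.$$

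Using $S'(\dot y,\dot y)=0$ and (2.2), we obtain

$$(\dot y,K*\dot z)=S(\dot y,\dot z)+S'(\dot y,\dot z-\sigma\dot y)\ge\rho\sin(\omega-\psi)\frac{|\dot y|_S^2}{\cos\psi}.\tag{2.4}$$

Finally, integration by parts gives $z=P*\dot z+P*z$. On $[0,T]$ we have $P*z=P*\tilde z$, where $\tilde z(t)$ equals $2e^tz(0)$ for $t<0$, $z(t)$ on $[0,T]$, and $0$ for $t>T$. Note that $\|\tilde z\|_2^2=\int_0^T\|z\|^2dt+2\|z(0)\|^2$. Since $\dot y$ vanishes outside $[0,T]$, (2.3) gives

$$|(\dot y,z)|\le\frac{\rho|\dot y|_S^2}{\cos\psi}+\frac{|\dot y|_S\|\tilde z\|_2}{\sqrt{\cos\psi}}\le\delta\|\tilde z\|_2^2+\Big(\rho+\frac1{4\delta}\Big)\frac{|\dot y|_S^2}{\cos\psi}.$$

Now use (2.4). □

## 3. A global error bound for $Ex$

Recall that $x^*\in\mathcal X$ solves (1.1) if and only if there are $p^*$ and $\lambda^*$ with

$$F(x^*)=B^Tp^*+A^T\lambda^*,\qquad\lambda^*\ge0,\qquad\langle\lambda^*,Ax^*-b\rangle=0.\tag{3.1}$$

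In that case $R(x^*,p^*)=0$.

**THEOREM 3.1 (error bound).** *There is a $\kappa>0$, depending only on $A,B,E,\rho,\sigma$, for which the following hold.*

(a) *For all $x$ and $p$, $\|Ex-y^*\|\le\kappa R(x,p)$.*

(b) *There is an $\epsilon>0$, depending on the problem, such that whenever $R(x,p)\le\epsilon$, some $\hat x\in\mathcal X^*$ and some multiplier $\hat p$ for it satisfy $\|x-\hat x\|+\|p-\hat p\|\le\kappa R(x,p)$.*

*Proof.* In this proof, $O(\cdot)$ hides factors depending only on $A,B,E,\rho,\sigma$. Let $R=R(x,p)$, $a=\|Ex-y^*\|$, $x^+=[x-F(x)+B^Tp]^+_{\mathcal C}$ and $e=x-x^+$. The optimality conditions for the projection provide a $\lambda$ with

$$F(x)-e=B^Tp+A^T\lambda,\qquad\lambda\ge0,\qquad\langle\lambda,Ax^+-b\rangle=0.\tag{3.2}$$

Put $h=F(x)-d^*-e$. Then

$$\|e\|\le R,\qquad\|Bx^+-c\|=O(R),\qquad\|h\|+\|Ex^+-y^*\|=O(a+R).\tag{3.3}$$

(a) Fix $(x^*,p^*,\lambda^*)$ as in (3.1). By complementarity, for every $i$,

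$$(\lambda_i-\lambda_i^*)\,A_i(x^+-x^*)=-\lambda_i(A_ix^*-b_i)-\lambda_i^*(A_ix^+-b_i)\le0.\tag{3.4}$$

Apply Lemma 2.3 to $x^+-x^*$, with $M$ formed by stacking $E$ and $B$, and with $D=A$. This gives a $w$ such that

$$Ew=Ex^+-y^*,\qquad Bw=Bx^+-c,\qquad\|w\|=O(a+R),$$

and each $A_iw$ lies between $0$ and $A_i(x^+-x^*)$.

Apply the lemma again to $(p-p^*,\lambda-\lambda^*)$, with $M=[B^T\ A^T]$ and with $D$ selecting the second block. This gives $(\bar p,\bar\lambda)$ such that

$$B^T\bar p+A^T\bar\lambda=h,\qquad\|\bar p\|=O(a+R),$$

and each $\bar\lambda_i$ lies between $0$ and $\lambda_i-\lambda_i^*$.

By (3.4), $\langle\bar\lambda,Aw\rangle\le0$. Therefore

$$\begin{aligned}\langle G(Ex)-G(y^*),Ex^+-y^*\rangle&=\langle h+e,w\rangle\\&\le\langle\bar p,Bx^+-c\rangle+\langle e,w\rangle=O(aR+R^2).\end{aligned}$$

By (1.3), the left side is at least $\sigma a^2-\rho\|E\|aR$. Hence $a^2=O(aR+R^2)$, and so $a=O(R)$.

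(b) For each set $I$ of rows of $A$, consider the polyhedral sets

$$\mathcal D_I=\{B^Tp'+A_I^T\lambda'\mid p'\text{ arbitrary},\ \lambda'\ge0\},\qquad\mathcal Y_I=\{(E\xi,B\xi)\mid\xi\in\mathcal C,\ A_I\xi=b_I\}.$$

Take $I=\{i\mid\lambda_i>0\}$. By (3.2), $d^*+h\in\mathcal D_I$ and $(Ex^+,Bx^+)\in\mathcal Y_I$. By (3.3) and part (a), $d^*$ and $(y^*,c)$ are within $O(R)$ of $\mathcal D_I$ and $\mathcal Y_I$, respectively. These sets are closed and there are finitely many of them. So there is an $\epsilon>0$ such that $R\le\epsilon$ forces $d^*\in\mathcal D_I$ and $(y^*,c)\in\mathcal Y_I$.

Lemma 2.2 now gives an $\hat x\in\mathcal C$ within $O(R)$ of $x^+$ with $A_I\hat x=b_I$, $E\hat x=y^*$ and $B\hat x=c$. It also gives a pair $(\hat p,\hat\lambda_I)$ within $O(R)$ of $(p,\lambda_I)$ with $\hat\lambda_I\ge0$ and $B^T\hat p+A_I^T\hat\lambda_I=d^*$. Since $F(\hat x)=d^*$, these vectors satisfy (3.1). □

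Part (b) contains [LuT93, Thm. 3.2], and part (a) contains the inequality of [ZhL20, Thm. 4.1] up to the value of the constant. The radius in (b) cannot be removed: for $E=0$, $\mathcal X=\mathcal C=[0,\infty)$ and $q>0$, we have $\phi(x)=x$ and $R=\min\{x,q\}$ on $\mathcal X$.

The convergence analysis uses the theorem in the following form.

**COROLLARY 3.2.** *If $x\in\mathcal X$ and $w-F(x)\in N_{\mathcal X}(x)$, then $\|Ex-y^*\|\le\kappa\|w\|$. If also $\|w\|\le\epsilon$, then $\phi(x)\le\kappa\|w\|$. When $E$ is the identity, these statements hold with $\kappa=1/\sigma$ and $\epsilon=\infty$.*

*Proof.* Since $\mathcal C$ is polyhedral, $w-F(x)+B^Tp\in N_{\mathcal C}(x)$ for some $p$. Thus $x=[x+w-F(x)+B^Tp]^+_{\mathcal C}$, and $R(x,p)\le\|w\|$ by nonexpansiveness. If $E$ is the identity, then $\langle w,x-x^*\rangle\ge\langle F(x),x-x^*\rangle\ge\sigma\|x-x^*\|^2$. □

From now on, $\kappa$ and $\epsilon$ are any constants for which Corollary 3.2 holds.

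## 4. RGP algorithms and coherence

Let $\tau\ge1$. We call a sequence $\{x^r\}$ in $\mathcal X$ a *$\tau$-sequence* with stepsizes $\alpha^r>0$ if $x^{r+1}=x^r+\alpha^rv^r$ and there are vectors $u^r$ and scalars $\nu^r\ge0$ such that

$$u^r-F(x^r)\in N_{\mathcal X}(x^{r+1}),\tag{4.1}$$

$$\langle u^r,v^r\rangle=-(\nu^r)^2,\qquad\|u^r\|\le\nu^r,\qquad\|v^r\|\le\tau\nu^r.\tag{4.2}$$

We call it *coherent* if, in addition,

$$\langle u^j,v^r\rangle\ge-\nu^j\nu^r\quad\text{whenever }j<r.\tag{4.3}$$

Condition (4.3) is a Cauchy–Schwarz inequality between different iterations. It holds when all steps are taken in one geometry, which need not be Euclidean.

Suppose first that $\mathcal C=[0,\infty)^n$. An RGP iteration [LuT93, (4.8)–(4.9)], with $F$ in place of the gradient, chooses a multiplier $p$, forms $d=F(x)-B^Tp$, and produces an $x'\in\mathcal X$ with

$$x'_k=[x_k-\alpha d_k]_+\ \text{ whenever }d_k\ne0,\qquad\|x'-x\|\le\tau\|x-[x-\alpha d]_+\|.\tag{4.4}$$

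For such an iteration, set

$$u=\frac{x-[x-\alpha d]_+}{\alpha},\qquad v=\frac{x'-x}{\alpha},\qquad\nu=\|u\|,\qquad a=u+v.$$

The vector $a$ is the adjustment that restores feasibility.

**LEMMA 4.1.** *RGP iterations generate a $\tau$-sequence. It is coherent if $\langle u^j,a^r\rangle\ge0$ for all $j<r$.*

*Proof.* If $d_k\ne0$ then $a_k=0$, and if $d_k=0$ then $u_k=0$. Hence $\langle u,a\rangle=0$, which with (4.4) gives (4.2). The vector $d-u=[\alpha d-x]_+/\alpha$ is nonnegative, and its $k$th component is positive only if $x'_k=0$. Thus $u-d\in N_{\mathcal C}(x')$, which gives (4.1). Lastly, $\langle u^j,v^r\rangle=\langle u^j,a^r\rangle-\langle u^j,u^r\rangle$, and this gives (4.3). □

*Example 4.1. The projection method.* The iteration $x'=[x-\alpha F(x)]^+_{\mathcal X}$ has $a=0$. It is coherent with $\tau=1$.

*Example 4.2. The Bertsekas algorithm.* Let $\mathcal X$ be a product of simplices, each with at most $s$ coordinates, and apply (1.5) in every simplex with a common stepsize. In each simplex $d_k=F_k(x)-F_j(x)\ge0$, so $u\ge0$. Moreover, $a_k=0$ for $k\ne j$ and $a_j=\sum_{k\ne j}u_k\ge0$. Thus $\|v\|^2\le s\|u\|^2$, and the algorithm is coherent with $\tau=\sqrt s$, however ties are broken.

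*Example 4.3. The active-set-type algorithm* [LuT93, Example 4.3]. This RGP iteration selects a set $J$ of coordinates that exceed a fixed positive threshold, chooses $p$ so that $d_J=0$, and adjusts only the coordinates in $J$. Then $u$ vanishes on $J$ and $a$ vanishes off $J$. It is coherent as long as $J$ is unchanged.

The last example applies to any $\mathcal C$.

*Example 4.4. Projection in an arbitrary gauge.* Let $\gamma$ be a convex, positively homogeneous function on the null space of $B$ with

$$\|w\|/\tau\le\gamma(w)\le\|w\|.\tag{4.5}$$

After scaling, every norm satisfies (4.5) for some $\tau$. Let $x^{r+1}$ be any minimizer over $\xi\in\mathcal X$ of

$$\langle F(x^r),\xi-x^r\rangle+\frac1{2\alpha^r}\gamma(\xi-x^r)^2.\tag{4.6}$$

The optimality conditions give (4.1) with $\nu^r=\gamma(v^r)$ and $u^r=-\nu^rw^r$, where $w^r$ lies in the null space of $B$ and is a subgradient of $\gamma$ at $v^r$. Homogeneity gives $\langle w^r,v^r\rangle=\gamma(v^r)$ and $\langle w^r,\cdot\rangle\le\gamma$ on that space, whence $\|w^r\|\le1$. So (4.2) and (4.3) hold. The $\ell_1$ and $\ell_\infty$ norms give greedy coordinate and sign methods.

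## 5. Convergence of the algorithms

Let $\{x^r\}$ be a $\tau$-sequence whose stepsizes are at most $\bar\alpha$. Put $L=\rho\|E\|^2$ and $\kappa_1=\rho(2\kappa+\|E\|)$. We first record what the error bound says about one iteration.

**LEMMA 5.1.** *Suppose that $\bar\alpha\tau(1+L)\le1$. Then, for every $r$,*

$$\rho\|y-y^*\|\le\kappa_1\nu^r\quad\text{for all $y$ on the segment from $Ex^r$ to $Ex^{r+1}$},\tag{5.1}$$

$$\phi(x^{r+1})\le2\kappa\nu^r\ \text{ and }\ \Delta(x^{r+1})\le4\kappa(\nu^r)^2\quad\text{if }2\nu^r\le\epsilon,\tag{5.2}$$

$$\Delta(x^{r+1})+\alpha^r(\nu^r)^2\le\Delta(x^r)-\alpha^r\langle Ev^r,G(Ex^r)-G(y^*)\rangle.\tag{5.3}$$

*Proof.* Let $w=u^r+F(x^{r+1})-F(x^r)$. Then $w-F(x^{r+1})\in N_{\mathcal X}(x^{r+1})$ and $\|w\|\le(1+L\bar\alpha\tau)\nu^r\le2\nu^r$. Corollary 3.2 and the inequality $\|Ex^{r+1}-Ex^r\|\le\|E\|\nu^r$ give (5.1) and the first half of (5.2).

For the second half, let $x^*$ be a solution nearest to $x^{r+1}$. By monotonicity,

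$$\Delta(x^{r+1})\le\langle F(x^{r+1}),x^{r+1}-x^*\rangle\le\langle w,x^{r+1}-x^*\rangle\le4\kappa(\nu^r)^2.$$

Finally, (4.1) and $x^r\in\mathcal X$ imply

$$\langle F(x^r),v^r\rangle\le\langle u^r,v^r\rangle=-(\nu^r)^2.\tag{5.4}$$

Substituting $F(x^r)=d^*+E^T(G(Ex^r)-G(y^*))$ gives (5.3). □

The last term of (5.3) has no definite sign, so we control its sum along the whole path. Let $t_0=0$ and $t_{r+1}=t_r+\alpha^r$. Set $\nu(t)=\nu^r$ on $[t_r,t_{r+1})$ and $\nu(t)=\nu^0$ for $t<0$.

Fix $N\ge1$ and let $T=t_N$. Let $x(t)$ interpolate the values $x(t_r)=x^r$ linearly on $[0,T]$, and extend it by constants on both sides. Put $y(t)=Ex(t)$ and $z(t)=G(y(t))-G(y^*)$. Let $\bar z(t)=z(t_r)$ on $[t_r,t_{r+1})$ for $r<N$, and let $\bar z=z$ elsewhere. With $U_N=\sum_{r<N}\alpha^r(\nu^r)^2$, we have

$$\rho\|\dot y\|_2^2\le L\tau^2U_N,\qquad\|\dot z\|_2\le\rho\|\dot y\|_2,\qquad\|z-\bar z\|_2\le\rho\bar\alpha\|\dot y\|_2.\tag{5.5}$$

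Coherence enters only through the next lemma, which compares each iteration with all earlier ones.

**LEMMA 5.2.** *If the sequence is coherent and $K$ is given by (2.1), then*

$$(\dot y,K*\dot z)\le\tfrac12(\nu^0)^2+4L\bar\alpha^\beta\tau^2U_N.$$

*Proof.* For $s\le t$ and $0\le t<T$, define

$$\Phi(s,t)=\tfrac12\nu(t)^2-\tfrac12\nu(s)^2+\langle\dot y(t),\bar z(t)-\bar z(s)\rangle.$$

Let $s_+=\max\{s,0\}$. We claim that

$$\int_{s_+}^{t'}\Phi(s,t)\,dt\le0\quad\text{for all }t'\in[s_+,T].\tag{5.6}$$

Let $j$ satisfy $s_+\in[t_j,t_{j+1})$, and write $n^r=u^r-F(x^r)$. For $t<t_{j+1}$ we have $\Phi(s,t)=0$. For $t\in(t_r,t_{r+1})$ with $r>j$, (4.2) and (4.3) give

$$\begin{aligned}\tfrac12(\nu^r)^2-\tfrac12(\nu^j)^2&\le(\nu^r)^2-\nu^j\nu^r\le\langle v^r,u^j-u^r\rangle\\&=-\langle\dot y(t),\bar z(t)-\bar z(s)\rangle+\langle v^r,n^j-n^r\rangle.\end{aligned}$$

By (4.1), $\langle v^r,n^r\rangle\ge0$, so $\Phi(s,t)\le\langle\dot x(t),n^j\rangle$. For $t'>t_{j+1}$, the integral in (5.6) is therefore at most $\langle x(t')-x^{j+1},n^j\rangle$. This is nonpositive because $x(t')\in\mathcal X$ and $n^j\in N_{\mathcal X}(x^{j+1})$. The claim follows.

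For $h\ge0$, let $K_0(h)=K(h+\bar\alpha)$ and $w(h)=-K_0'(h)$. Let both vanish for $h<0$. On $[0,\infty)$, $w$ is positive and decreasing, and $\int_h^\infty w=K_0(h)$. Integration by parts and (5.6) give

$$\int_{s_+}^Tw(t-s)\Phi(s,t)\,dt\le0.$$

Integrate this over $s\in(-\infty,T)$. The term $\frac12\nu(t)^2$ contributes $\frac12K_0(0)U_N$. The term $-\frac12\nu(s)^2$ contributes at least $-\frac12K_0(0)U_N$ from $s\ge0$, and at least $-\frac12(\nu^0)^2\int K_0\ge-\frac12(\nu^0)^2$ from $s<0$. Hence

$$(\dot y,\ K_0(0)\bar z-w*\bar z)\le\tfrac12(\nu^0)^2.$$

Now $K_0(0)z-w*z=K_0*\dot z$, and the $L^1$ norms of $w$ and $K-K_0$ are $K(\bar\alpha)$ and $\int_0^{\bar\alpha}K$. Young's convolution inequality and (5.5) give

$$(\dot y,K*\dot z)\le\tfrac12(\nu^0)^2+\Big(2\bar\alpha K(\bar\alpha)+\int_0^{\bar\alpha}K\Big)\rho\|\dot y\|_2^2.$$

To finish, use $\bar\alpha K(\bar\alpha)\le\int_0^{\bar\alpha}K\le\bar\alpha^\beta/\Gamma(1+\beta)\le\frac43\bar\alpha^\beta$ and (5.5). □

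We can now prove the main result.

**THEOREM 5.3 (linear convergence).** *There are $\delta_0>0$ and $\mu>0$, depending only on $\kappa,\|E\|,\rho,\sigma$, with the following property. Let $\{x^r\}$ be a $\tau$-sequence with $\sum_r\alpha^r=\infty$, and suppose that one of the following holds.*

(a) *The sequence is coherent and $\alpha^r\le\delta_0(\ell\tau^2)^{-\chi}$ for all $r$, where $\ell=1+\ln\tau$.*

(b) *$G=\nabla g+H$, where $H$ is Lipschitz with constant at most $\delta_0/\tau$, and $\alpha^r\le\delta_0\tau^{-2}$ for all $r$. In this case let $\ell=1$.*

*Then $\{x^r\}$ converges to some $x^\infty\in\mathcal X^*$, and*

$$\|x^r-x^\infty\|=O(e^{-\mu t_r/\ell}),$$

*where the implied factor may depend on the sequence. In particular, the convergence is linear if the stepsizes are bounded away from zero.*

*Proof.* Below, $\kappa_2,\kappa_3,\kappa_4$ and the smallness required of $\delta_0$ depend only on $\kappa,\|E\|,\rho,\sigma$. Let $\bar\alpha$ be the stepsize bound in the case considered, and take $\delta_0\le1/(4+4L)$. In both cases $\bar\alpha\tau^2\le\delta_0$, so Lemma 5.1 applies.

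Sum (5.3) over $r=1,\dots,N-1$. To complete the sums with their $r=0$ terms, use $\alpha^0\le1$ and $\alpha^0|\langle Ev^0,z(0)\rangle|\le\kappa_1\|E\|(\nu^0)^2$. This gives

$$\Delta(x^N)+U_N\le\Delta(x^1)+(1+\kappa_1\|E\|)(\nu^0)^2-(\dot y,\bar z).$$

By (5.5), $|(\dot y,z-\bar z)|\le L\bar\alpha\tau^2U_N\le U_N/4$. Thus

$$\Delta(x^N)+\tfrac34U_N\le\Delta(x^1)+(1+\kappa_1\|E\|)(\nu^0)^2-(\dot y,z).\tag{5.7}$$

We show in each case that, for $\delta_0$ small enough,

$$-(\dot y,z)\le\tfrac12U_N+\kappa_2\ell(\nu^0)^2.\tag{5.8}$$

In case (a), take $\psi=\omega\ell/(\ell+1)$. By concavity of the sine, $\rho\sin(\omega-\psi)\ge\sigma/(2\ell)$. By (5.1), $\|z(t)\|\le\kappa_1\nu(t)$ on $[0,T)$. Apply Lemma 2.4 with $\delta=1/(4\kappa_1^2)$, and then Lemma 5.2. With $\kappa_3=2(\rho+\kappa_1^2)/\sigma$, we get

$$|(\dot y,z)|\le\tfrac14U_N+\tfrac12(\nu^0)^2+\kappa_3\ell\big(\tfrac12(\nu^0)^2+4L\bar\alpha^\beta\tau^2U_N\big).$$

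Here $\beta=\ell/((\ell+1)\chi)\ge1/(2\chi)$. Since $\ln(\ell\tau^2)\le3(\ell+1)$,

$$\ell\tau^2\bar\alpha^\beta=\delta_0^\beta(\ell\tau^2)^{1/(\ell+1)}\le e^3\delta_0^{1/(2\chi)}.$$

So (5.8) holds once $16e^3\kappa_3L\,\delta_0^{1/(2\chi)}\le1$.

In case (b), take $\delta_0\le\sigma$. Then $\nabla g=G-H$ is monotone and $2\rho$-Lipschitz. Hence $\tilde g(y)=g(y)-g(y^*)-\langle\nabla g(y^*),y-y^*\rangle$ lies between $0$ and $\rho\|y-y^*\|^2$. Since $z=\nabla\tilde g(y)+H(y)-H(y^*)$, (5.1) gives

$$-(\dot y,z)\le\tilde g(y(0))+\frac{\delta_0}{\tau}\int_0^T\|\dot y\|\,\|y-y^*\|\,dt\le\frac{\kappa_1^2}{\rho}(\nu^0)^2+\frac{\delta_0\kappa_1\|E\|}{\rho}U_N.$$

So (5.8) holds once $2\delta_0\kappa_1\|E\|\le\rho$.

The hypotheses are preserved when the first $k$ iterates are deleted. Therefore (5.7) and (5.8) give, for all $N>k\ge0$,

$$\Delta(x^N)+\frac14\sum_{r=k}^{N-1}\alpha^r(\nu^r)^2\le\Delta(x^{k+1})+\kappa_4\ell(\nu^k)^2.\tag{5.9}$$

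In particular, $\sum_r\alpha^r(\nu^r)^2<\infty$, so $\nu^k\to0$ along a subsequence. By (5.2), both $\phi(x^{k+1})$ and the right side of (5.9) tend to zero along that subsequence. It follows from (5.9) that $\Delta(x^N)\to0$ as $N\to\infty$.

Consequently $\Delta(x^{k+1})\le4\kappa(\nu^k)^2$ for all large $k$. Indeed, this is (5.2) if $2\nu^k\le\epsilon$, and otherwise it follows from $\Delta(x^{k+1})\le\kappa\epsilon^2$.

Let $V(t)=\int_t^\infty\nu(s)^2ds$ and $\mu=1/(32\kappa+8\kappa_4)$. For large $k$ and $t\in(t_k,t_{k+1})$, (5.9) now gives

$$V(t)\le V(t_k)\le\frac{\ell}{2\mu}(\nu^k)^2=-\frac{\ell}{2\mu}\dot V(t).\tag{5.10}$$

Thus $V(t)=O(e^{-2\mu t/\ell})$. The Cauchy–Schwarz inequality on unit intervals yields

$$\sum_{r\ge k}\|x^{r+1}-x^r\|\le\tau\int_{t_k}^\infty\nu(t)\,dt\le\tau\sum_{i\ge0}V(t_k+i)^{1/2}=O(e^{-\mu t_k/\ell}).$$

So $\{x^r\}$ converges at the stated rate. The limit lies in the closed set $\mathcal X^*$, because $\phi(x^{k+1})\to0$ along a subsequence. □

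With $H=0$, case (b) is the linear convergence theorem of [LuT93] for all RGP algorithms, except that a stepsize bound replaces the Armijo test. The rest of the theorem concerns problems with no cost function to test. When $E$ is the identity, $\delta_0$ and $\mu$ depend only on $\rho$ and $\sigma$. Example 4.2 gives the following extension of [LuT93, Cor. 5.4].

**COROLLARY 5.4.** *Let $\mathcal X$ be a product of simplices, each with at most $s$ coordinates, and let $G$ satisfy (1.3). From every starting point in $\mathcal X$, the Bertsekas algorithm with a constant stepsize $\alpha\le\delta_0\,(s(1+\frac12\ln s))^{-\chi}$ converges linearly to a solution of (1.1).*

The constant $\delta_0$ need not be known.

**COROLLARY 5.5.** *Run the algorithm of Example 4.1, 4.2 or 4.4 from $x^0\in\mathcal X$ with a constant stepsize $\alpha$, initially 1. Whenever $\|x^{r+1}-x^r\|>e^{-\alpha^2r}$, halve $\alpha$ and restart from $x^0$ with $r=0$. Then there are finitely many restarts, and the last run converges linearly to a solution of (1.1).*

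*Proof.* Suppose $\alpha$ satisfies the bound in Theorem 5.3(a). By (5.4), $\nu^0\le\tau\|F(x^0)\|$, and $\|x^1-x^0\|\le\nu^0$. So the right side of (5.9) for $k=0$ is at most some $D$ independent of $\alpha$. By (5.2) and (5.9),

$$\Delta(x^{k+1})\le\max\{4\kappa,\,4D/\epsilon^2\}(\nu^k)^2\quad\text{for all }k.$$

As in (5.10), it follows that $V(t)\le4De^{-2\mu't}$ for all $t\ge0$, with $\mu'>0$ independent of $\alpha$. Since $\alpha(\nu^r)^2\le V(\alpha r)$,

$$\|x^{r+1}-x^r\|\le2\tau\sqrt{\alpha D}\,e^{-\mu'\alpha r}.$$

Hence no restart occurs once $\alpha$ is small enough.

In the last run the steps decay geometrically, so $\{x^r\}$ converges linearly. By (4.2), $\|u^r\|\le\nu^r\le\|v^r\|\to0$. Passing to the limit in (4.1) shows that the limit solves (1.1). □

## 6. Necessity of the hypotheses

We first show that Theorem 5.3(a) fails for general RGP algorithms.

*Example 6.1.* Let $\mathcal X$ be the unit simplex in $\Re^3$, with center $\bar x$. Write $\xi=x-\bar x$, and let

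$$F_k(x)=\xi_k+4(\xi_{k+1}-\xi_{k-1}),$$

with indices taken modulo 3. Here $E$ is the identity, $\sigma=1$, $\rho=7$, and $\bar x$ is the only solution.

Use the algorithm of Example 4.3 with $J=\{j\}$ and a threshold below $1/3$. Its iteration is (1.5) with this index $j$, and near $\bar x$ every $j$ is allowed. If $x'>0$, then $v_k=F_j-F_k$ for $k\ne j$ and $v_j=-3F_j$. Writing $\xi_k=\varrho\cos(\varphi+2\pi k/3)$, we find

$$\langle\xi,v\rangle=-\|\xi\|^2-3\xi_jF_j\ge\varrho^2\Big(-\frac92+6\sqrt3\,\sin\big(2\varphi+\tfrac{4\pi j}3\big)\Big).$$

For some $j$ the sine is at least $1/2$, and then $\langle\xi,v\rangle>0$ unless $x=\bar x$. With that choice, every step near $\bar x$ increases the distance to $\bar x$. When the stepsizes are small, no step from farther away can land on $\bar x$. So no run that starts at $x^0\ne\bar x$ converges to the solution, however small its stepsizes.

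We next show that the stepsize bound in Theorem 5.3(a) is sharp up to the factor $\ell^{\chi}$ and a constant.

**THEOREM 6.2 (sharpness).** *Let $0<\sigma<\rho$. There is a $\kappa_5$, depending only on $\rho$ and $\sigma$, such that for every sufficiently large $\tau$ there exist*

- *a problem (1.1)–(1.3) on a unit simplex, with $E$ the identity and $G$ affine,*
- *a gauge $\gamma$ satisfying (4.5), and*
- *a constant stepsize $\alpha\le\kappa_5\tau^{-2\chi}$,*

*for which the algorithm (4.6) can generate a nonconstant periodic sequence.*

*Proof.* In this proof let $\beta=2\omega/\pi=1/\chi\in(0,1)$, and let $n\ge2$ be chosen below. Let $Z$ be the cyclic shift on $\Re^n$. We work in a unitary Fourier basis in which $Z$ multiplies the $k$th coefficient by $\zeta_k=e^{2\pi ik/n}$. For $k=1,\dots,n-1$, write

$$\lambda_k=1-\zeta_k=|\lambda_k|e^{i\varphi_k},\qquad|\varphi_k|<\pi/2.$$

Sums over $k$ run over this range.

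Let $M$ be the circulant matrix with eigenvalue $\rho$ for $k=0$ and eigenvalues $\rho e^{i(1-\beta)\varphi_k}$ otherwise. It is real and has norm $\rho$. Its eigenvalues have real part at least $\rho\cos((1-\beta)\pi/2)=\sigma$. Let $\bar x$ be the center of the simplex. Then $F(x)=G(x)=M(x-\bar x)$ satisfies (1.3).

Put $\alpha=|\lambda_1|\cos\omega/\rho$. Define real vectors $v$, $\xi$, $u$, each with zero sum, by

$$\hat v_k=|\lambda_k|^{(\beta-1)/2},\qquad\hat\xi_k=-\alpha\hat v_k/\lambda_k,\qquad u=M\xi.$$

Then $Z\xi=\xi+\alpha v$. Consider the $n$-periodic sequence

$$C(j)=-\langle Z^ju,v\rangle=\alpha\rho\sum_k\zeta_k^j\,\frac{(1-\zeta_k^{-1})^{\beta-1}}{\lambda_k}.$$

We claim that $C(j)\le C(0)$ for all $j$. Note that

$$C(j)-C(j+1)=\alpha\rho\sum_k\zeta_k^j(1-\zeta_k^{-1})^{\beta-1}.$$

The Taylor coefficients $b_i$ of $(1-s)^{\beta-1}$ are positive and decreasing. For $0<s<1$ and $0\le j<n$,

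$$\sum_k\zeta_k^j(1-s\zeta_k^{-1})^{\beta-1}=n\sum_{i\ge0}b_{j+in}s^{j+in}-(1-s)^{\beta-1},$$

and the right side decreases in $j$. Letting $s\uparrow1$, we see that $C(j)-C(j+1)$ is nonincreasing for $0\le j<n$. These $n$ differences sum to zero, so their partial sums are nonnegative. This proves the claim.

Next, $|\beta\varphi_k|\le\omega$ and $|\lambda_k|\ge|\lambda_1|$. Therefore

$$C(0)=\alpha\rho\sum_k|\lambda_k|^{\beta-2}\cos(\beta\varphi_k)\ge\alpha\rho\cos\omega\sum_k|\lambda_k|^{\beta-2}\ge\alpha^2\rho^2\sum_k|\lambda_k|^{\beta-3}=\|u\|^2.$$

Let $\nu=C(0)^{1/2}$. Keeping only the term $k=1$ in the middle sum gives $\nu^2\ge|\lambda_1|^{\beta-1}\cos^2\omega$. Also $|\lambda_1|\le2\pi/n$, and $|\lambda_k|=|\lambda_{n-k}|\ge4k/n$ for $k\le n/2$. Hence

$$\frac{\|v\|^2}{\nu^2}\le\frac1{\cos^2\omega}\sum_k\Big(\frac{|\lambda_1|}{|\lambda_k|}\Big)^{1-\beta}\le\frac{\pi n^\beta}{\beta\cos^2\omega}.$$

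Choose $n=\lfloor(\tau^2\beta\cos^2\omega/\pi)^\chi\rfloor$, which is at least 2 for large $\tau$. Then $\|v\|\le\tau\nu$ and $\alpha\le2\pi/(\rho n)\le\kappa_5\tau^{-2\chi}$.

Define

$$\gamma(w)=\max\Big\{\frac{\|w\|}{\tau},\ \max_j\frac{-\langle Z^ju,w\rangle}{\nu}\Big\}.$$

This gauge satisfies (4.5) because $\|u\|\le\nu$. By the claim, $\gamma(Z^rv)=\nu$ for all $r$.

Let $x^r=\bar x+aZ^r\xi$, where $a>0$ is small enough that these points lie in the simplex. Then $F(x^r)=aZ^ru$, and for every $w$,

$$\langle F(x^r),w\rangle+\frac{\gamma(w)^2}{2\alpha}\ge-a\nu\gamma(w)+\frac{\gamma(w)^2}{2\alpha}\ge-\frac{\alpha a^2\nu^2}2.$$

Equality holds for $w=\alpha aZ^rv=x^{r+1}-x^r$. So $x^{r+1}$ minimizes (4.6), and $\{x^r\}$ is periodic and nonconstant. □

## 7. Concluding remarks

We have answered the question of [LuT93, §6] about variational inequalities. The reduced-gradient error bound, with its $Ex$ part made global, yields linear convergence without a cost function for coherent algorithms. It cannot do so for all RGP algorithms. Asymmetry changes the admissible stepsize from order $\tau^{-2}$ to order $\tau^{-\pi/\arcsin(\sigma/\rho)}$, in the worst case over the coherent class and up to a logarithmic factor.

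Three questions remain.

1. Theorem 6.2 uses a specially constructed gauge. We have not shown that the Bertsekas algorithm itself requires a stepsize as small as $s^{-\chi}$.
2. We do not know whether the logarithmic factor in Theorem 5.3(a) is necessary.
3. Our analysis covers the unscaled, synchronous Bertsekas algorithm. Scaling that depends on the chosen index, or the use of delayed information, would need a further argument.
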